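\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bj}{\mathbf{j}}

\title{Born Machines beyond the Neural Tangent Kernel:\\ Convergence at Polynomial Bond Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we solve the maximum likelihood training dynamics of Born Machines (BM) built from Matrix Product States (MPS) whose bond dimension $D$ is only polynomial in the string length $N$ and the sample size $m$. The Neural Tangent Kernel (NTK) theory, derived at infinite bond dimension, predicts a learning time exponential in $N$. We prove that gradient flow from random orthogonal tensors fits the data in constant time, provided no two samples agree on more than $O(\log Nm)$ consecutive bits. Gradient descent does the same in polynomially many steps. The model remains close to a mixture of its initial distribution and the empirical distribution, and the mixing weight jumps from $0$ to $1$ at time $1/4$. By then the NTK has grown exponentially. It follows that on independent samples from a large class of sources the BM memorizes, and no stopping time generalizes. We also prove that a long shared block changes the outcome. For an explicit family of data sets, with probability at least $1/2-o(1)$, the BM generates all recombinations of the parts on the two sides of the block, loses their mutual information, and stays on this plateau for a time $D^{\Omega(1)}$.
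\end{abstract}

\section{Introduction}

Matrix Product States (MPS) write a tensor with exponentially many entries as a product of small matrices. They were developed for one-dimensional quantum systems \cite{Sch} and are now also used for supervised \cite{SS} and generative learning \cite{Han}. In the generative case the square of the MPS is normalized to a probability distribution. This model, the Born Machine (BM), has a likelihood that can be evaluated exactly, and its expressive power has been studied in detail \cite{Gla}. Much less is known about what gradient descent finds when it maximizes this likelihood.

Guo and Draper \cite{GD} approached the question through the Neural Tangent Kernel (NTK). They send the bond dimension $D$ to infinity and treat the diagonal kernel $\Theta$ and the partition function $Z$ as constants. They find that a BM memorizes its $m$ samples in the characteristic time $Z/(4m\Theta)$, which is exponential in the number $N$ of bits. However, an MPS with $D\ge 2^{N/2}$ can represent every tensor, so this limit leaves open the polynomial bond dimensions for which MPS are useful.

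At such sizes, experiments show both success \cite{Han} and failure. Tang, Khoo and Ying \cite{TKY} observed a ``causality trap'', in which the trained model misses the mutual information between the two ends of the chain. Ben-Dov and Chen \cite{BC} studied the barriers that the logarithmic loss places between amplitudes of opposite sign. Recent theory concerns random MPS before training \cite{WLY}, the landscapes of energy and square losses \cite{Zha,Fur}, and lazy training of neural quantum states \cite{LH,LPP}. To our knowledge, no convergence guarantee from random initialization is known for likelihood training of an MPS of polynomial size.

In this paper we determine the training trajectory at polynomial bond dimension, for an open chain started from random orthogonal matrices. Let $w$ be the largest number of consecutive positions on which two training strings agree. For random samples, typically $w=O(\log Nm)$. If $(2^wNm)^{C_0}\le D\le 2^{N/3}$, the model at time $t$ is
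\[
p_t\approx(1-q(t))\,p_0+q(t)\,\hat p ,
\]
where $p_0$ is the initial model, $\hat p$ is the empirical distribution and $q$ is deterministic. The weight $q$ passes from $0$ to $1$ at $t=1/4$, in a window of width $O(\log D/N)$. So the learning time depends on neither $N$ nor $m$, while the NTK grows by a factor $2^{\Omega(N)}$.

In Section~\ref{sec:mps} we split a random MPS into nearly orthogonal channels and solve the dynamics of one channel. In Section~\ref{sec:dyn} we show that the full BM follows this solution. Section~\ref{sec:app} contains the consequences: convergence (Theorem~\ref{thm:mem}), absence of generalization (Corollary~\ref{cor:gen}), and a rigorous instance of the causality trap (Theorem~\ref{thm:trap}). The proofs are in the appendices.

\subsection{Dynamics of Deep Linear Networks and NTK Theory}

On a fixed string, an MPS is a deep linear network. For such networks with square loss, polynomial width gives convergence from Gaussian \cite{DH} and orthogonal \cite{HXP} initializations. Those proofs keep the NTK \cite{JGH} comparable to its initial value. A BM has a different task. A sample starts with probability about $2^{-N}$, so its amplitude must gain an exponential factor on the others. Infinite-width limits with a moving kernel are known \cite{YH,Chi}, but they are taken at fixed depth, whereas our depth is of order $N$.

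We borrow three ideas. The reduction to independent modes goes back to Saxe, McClelland and Ganguli \cite{SMG}. The balancedness law and the equations for the end-to-end matrix and its singular values are due to Arora et al.\ \cite{ACH,ACHL}, who also explain the resulting bias to low rank. The confinement of training to a small subspace under orthogonal initialization appears in Yaras et al.\ \cite{Yar}. We rederive what we use. The new steps are the control of the partition function over all $2^N$ strings during training, and a stability estimate for $m$ chains that share their weights, with only a polynomial loss in the depth.

\subsection{Mathematical Preliminaries and Notations}

\paragraph{The model.} Put $h=\lfloor\frac23\log_2D\rfloor$, $Q=2^h$ and $n=N-2h$. Write $x\in\{0,1\}^N$ as $(a,y,b)$, where the \emph{head} $a$ and the \emph{tail} $b$ have $h$ bits each and are read as elements of $\{1,\dots,Q\}$. The amplitudes are
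\begin{equation}\label{eq:model}
\Psi_\theta(x)=u_a^TA_1^{y_1}\cdots A_n^{y_n}v_b,\qquad A_k^\sigma\in\mathbb R^{D\times D},\quad \sigma\in\{0,1\},
\end{equation}
where $u_a=e_a$ and $v_b=e_b$ are coordinate vectors. This is an open MPS in which each end tensor has absorbed $h$ further sites. Every real open MPS of bond dimension $D$ has this form. The parameter $\theta=(A_k^\sigma)$ carries the Euclidean norm. At initialization $\theta_0=(O_k^\sigma)$, with independent Haar orthogonal matrices, and $\Psi_0=\Psi_{\theta_0}$.

Let $Z=\sum_x\Psi_\theta(x)^2$ and $p_\theta=\Psi_\theta^2/Z$. For a set $S$ of $m$ strings with uniform distribution $\hat p$, we use the objective of \cite{GD},
\[
\Ls(\theta)=-\sum_{x\in S}\log\Psi_\theta(x)^2+m\log Z=m\,\KL(\hat p\,\|\,p_\theta)+m\log m .
\]
The \emph{training path} $\theta(t)$ is either the gradient flow $\dot\theta=-\nabla\Ls$, or gradient descent with a step $\eta\le D^{-4}$, interpolated linearly with the $j$th iterate at time $j\eta$. All results hold for both. We write $p_t=p_{\theta(t)}$ and $\Theta_t(x,x')=\langle\nabla\Psi(x),\nabla\Psi(x')\rangle$ at $\theta(t)$.

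\paragraph{The data.} We consider two settings.
\begin{itemize}
\item[(I)] \emph{Separated data.} $S$ is any set of $m$ strings, no two of which agree on more than $w$ consecutive positions.
\item[(II)] \emph{A shared block.} Fix $K\ge3$, a word $y$, distinct heads $a_i$ and distinct tails $b_j$, with $i,j\in\mathbb Z_K$. Let $S=\{(a_i,y,b_j):j\in\{i,i+1\}\}$. Here $m=2K$, and by convention $w=0$ in all formulas.
\end{itemize}
Throughout, $N\ge2$ and
\begin{equation}\label{eq:D}
(2^wNm)^{C_0}\le D\le2^{N/3},\qquad \eps=D^{-1/6},\qquad T=D^{1/48},\qquad Z_*=2^N/D .
\end{equation}
The large constant $C_0$ is absolute in (I) and depends on $K$ in (II). The same holds for all constants $C$, which do not depend on $C_0$. We write $X\lesssim Y$ or $X=O^*(Y)$ for $\|X\|\le(2^wNm)^CY$. We choose $C_0$ so that each of the finitely many hidden factors is below $D^{1/1000}$. Then $n$ is large, $w<h<n$, $D\le2^n$, and
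\begin{equation}\label{eq:Zstar}
\tfrac14\,2^nD^{1/3}\le Z_*=2^nQ^2/D\le2^nD^{1/3}.
\end{equation}

To treat both settings together, we arrange the data in $g$ \emph{groups}. Group $c$ has a word $y^c$, heads $a_{c1},\dots,a_{cK}$ and tails $b_{c1},\dots,b_{cK}$. All heads are distinct, and so are all tails. Let $\bar S$ be the set of all $\bar m=gK^2$ strings $(a_{ci},y^c,b_{cj})$. Then $S$ consists of those with $H_{ij}=1$, for a $0/1$ matrix $H$ with row and column sums $\kappa$. In (I), $g=m$, $K=\kappa=1$ and $\bar S=S$. In (II), $g=1$ and $\kappa=2$. We put $t_c=1/(4\kappa K)$.

For matrices, $\|\cdot\|$ is the operator norm. For an interval $J$, $W_J$ is the ordered product of the $W_k$ with $k\in J$, and $W_\emptyset=\Id$. The symbol $\partial$ denotes the derivative along an arbitrary unit vector $\xi=(\xi_k^\sigma)$ of parameter space.

\section{MPS with Polynomial Bond Dimensions}\label{sec:mps}

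\subsection{Random MPS as Nearly Orthogonal Channels}

For $y\in\{0,1\}^n$ let $P_k=P_k(y)=O_1^{y_1}\cdots O_k^{y_k}$. The \emph{channel} of group $c$ is the sequence of $D\times2K$ matrices
\[
F_{c,k}=P_k(y^c)^T\big[u_{a_{c1}},\dots,u_{a_{cK}},\,P_n(y^c)v_{b_{c1}},\dots,P_n(y^c)v_{b_{cK}}\big],\qquad0\le k\le n .
\]
Its columns are the boundary vectors of the group, transported to bond $k$. A \emph{run} $I$ of a word $y$ is a group $c$ together with a maximal interval, also called $I$, on which $y$ agrees with $y^c$. The matrix
\[
V_I=P_{k-1}F_{c,k-1}=P_kF_{c,k}
\]
is the same for all $k\in I$. Its first $K$ columns are the $u_{a_{ci}}$ if $1\in I$, and its last $K$ columns are the $P_nv_{b_{cj}}$ if $n\in I$.

\begin{proposition}\label{prop:init}
Let $\delta=C\sqrt{N/D}$, so that $\delta\lesssim\eps^3$. With probability at least $1-D^{-1/4}$ the following hold for all words $y$.
\begin{itemize}
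\item[(a)] Apart from the coincidences just listed, any two among the vectors $u_a$, $P_nv_b$ and the columns of the $V_I$ have inner product at most $\delta$ in absolute value.
\item[(b)] $\sum_{a,b}\Psi_0(a,y,b)^2=(1+O^*(\eps))\,Q^2/D$.
\item[(c)] $|\Psi_0(x)|\ge1/D$ for all $x\in S$.
\end{itemize}
\end{proposition}

Changing the sign of some $u_a$ or $v_b$ changes neither $p_\theta$ nor $\Ls$. We call the initialization \emph{good} if (a)--(c) hold and the signs can be chosen so that $\Psi_0>0$ on $S$. We then choose them in this way. In setting (I) such a choice always exists, because the heads are distinct.

\begin{remark}\label{rem:ntk}
Fix $k$ and $\sigma$. By (a), applied to a word with $y_k=\sigma$, the columns of all $F_{c,k}$ with $y^c_k=\sigma$ are orthonormal up to $\delta$. So are those of the corresponding $F_{c,k-1}$. For $x=(a_{ci},y^c,b_{cj})$, the gradient $\bj_x=\nabla\Psi_{\theta_0}(x)$ has the blocks $F_{c,k-1}e_ie_{K+j}^TF_{c,k}^T$. Hence on $S$
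\begin{equation}\label{eq:gram}
\Theta_0(x,x')=n\,\one_{x=x'}+O(n\delta).
\end{equation}
The kernel is nearly diagonal, as in \cite{GD}, and $Z\approx Z_*$. The characteristic time of \cite{GD} would therefore be $2^N/(4mnD)$ in our normalization.
\end{remark}

\subsection{Relations with Deep Linear Networks}

Inside one channel, training will act through a linear network of width $2K$. Let $W_k(0)=\Id_{2K}$ and
\begin{equation}\label{eq:W}
\frac{dW_k}{ds}=W_{[1,k-1]}^T\begin{pmatrix}0&H\\0&0\end{pmatrix}W_{[k+1,n]}^T,\qquad 1\le k\le n .
\end{equation}
This is gradient ascent on $\sum_{ij}H_{ij}X_{ij}$, where $X$ is the upper right $K\times K$ block of $W_{[1,n]}$.

\begin{proposition}\label{prop:chain}
The solution exists on an interval $[0,s_\infty)$ with $s_\infty\le C/n$. All $W_k$ have the same norm $\lambda(s)$, which increases from $1$ to $\infty$. Moreover:
\begin{itemize}
\item[(a)] The second singular value of $W_k$ is at most $1+C/n$. There are unit vectors $\omega_k(s)$ with $W_{[j+1,k]}=\lambda^{k-j}\omega_j\omega_k^T+O(1)$ for $0\le j\le k\le n$.
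\item[(b)] The entries $X_{ij}$ with $H_{ij}=1$ have a common increasing value $\psi(s)$. All entries equal $\psi+O(1)$, and $(\lambda^n-1)/(2K)\le\psi\le\lambda^n$.
\item[(c)] $\frac12\lambda^{n-1}\le d\lambda/ds\le2\lambda^{n-1}$, and $\frac12\int_0^s\psi=t_c(\lambda^2-1)+O(1/n)$.
\end{itemize}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:A}.

\section{Dynamics of Born Machines beyond the NTK}\label{sec:dyn}

\subsection{The Reference Dynamics}

We insert the solution of \eqref{eq:W} into every channel. This defines a reference parameter $\bar\theta=(\bar A_k^\sigma)$,
\begin{equation}\label{eq:ref}
\bar A_k^\sigma=O_k^\sigma+\sum_{c:\,y_k^c=\sigma}F_{c,k-1}(W_k-\Id)F_{c,k}^T .
\end{equation}
The variable $s$ is related to the training time $t$ by
\begin{equation}\label{eq:clock}
\bar Z=Z_*+\bar m\psi^2,\qquad q=\frac{\bar m\psi^2}{\bar Z},\qquad t=\int_0^s\frac{\psi}{2(1-q)} .
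\end{equation}
Thus $s$, $\lambda$, $\psi$ and $q$ are deterministic increasing functions of $t$.

\begin{proposition}\label{prop:clock}
These functions are defined on $[0,T]$, and there $\lambda<2$. With $t_+=t_c+C(\log D)/n$:
\begin{itemize}
\item[(a)] If $t\le t_c$, then $\lambda^2=1+t/t_c+O(1/n)$ and $q\le D^{-1/4}$.
\item[(b)] If $t_+<t\le T$, then $\lambda^2\ge2$ and $(1-q)/q\le C/(n(t-t_+))$.
\item[(c)] If $t\le\eps$, then $\lambda^n\le C$ and $\bar\theta=\theta_0+2\sqrt{t/n}\sum_{x\in S}\bj_x+O^*(t)$. If $t\ge\eps$, then $\psi\ge\sqrt\eps\,\lambda^n/C$.
\end{itemize}
\end{proposition}

Our central result says that training follows the reference.

\begin{theorem}\label{thm:track}
For every good initialization, the training path exists on $[0,T]$ and satisfies $\|\theta(t)-\bar\theta(t)\|\lesssim\eps^{7/8}$ there. If $\bar p$ is the uniform distribution on $\bar S$, then
\begin{equation}\label{eq:mix}
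\TV\big(p_t,\,(1-q(t))\,p_0+q(t)\,\bar p\big)\le D^{-1/8}\qquad(0\le t\le T).
\end{equation}
\end{theorem}

\begin{remark}
The threshold has a simple origin. A channel carries a weight $\lambda^2\approx1+t/t_c$ per site, while the sum over the untrained strings carries a weight $2$ per site. The channels take over when $\lambda^2=2$. A frozen kernel misses the fact that the gains of the $n$ sites multiply.
\end{remark}

The proof rests on three lemmas, all stated for a good initialization and proved in Appendix~\ref{app:B}.

\subsection{Amplitudes near the Reference}

The first lemma controls all $2^N$ amplitudes. Norms and inner products of amplitudes are those of $\ell^2(\{0,1\}^N)$.

\begin{lemma}\label{lem:amp}
Let $t\le T$, $\mu=\max(\lambda,\sqrt2)$ and $r=\|\theta-\bar\theta(t)\|\le2\eps^{1/3}$. For $l=1,2$,
\begin{gather}
\|\Psi_\theta-\Psi_0-\psi\one_{\bar S}\|\lesssim(r+\eps)\mu^n,\label{eq:a1}\\
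\|\partial^l\Psi_\theta\|\lesssim\mu^n,\qquad|\langle\Psi_0,\partial^l\Psi_\theta\rangle|\lesssim\eps Z_*,\label{eq:a2}\\
\sum_x\big|\Psi_\theta(x)^2-Z_*p_0(x)-\psi^2\one_{\bar S}(x)\big|\lesssim(r+\eps)\bar Z.\label{eq:a3}
\end{gather}
Moreover $\mu^{2n}\lesssim\bar Z$, $Z=(1+O^*(r+\eps))\bar Z$ and $|\partial^l\log Z|\lesssim1$.
\end{lemma}

\subsection{Dynamics of Born Machines: Initialization}

The objective is almost singular at $\theta_0$, so we treat a short initial period separately. An \emph{approximate flow} is a Lipschitz path from $\theta_0$ with $\|\dot\theta+\nabla\Ls(\theta)\|\le\eps$ almost everywhere.

\begin{lemma}\label{lem:start}
Along an approximate flow, for $t\le\eps$, we have $\Psi_{\theta(t)}\ge1/D$ on $S$ and $\|\theta(t)-\bar\theta(t)\|\lesssim\eps$.
\end{lemma}

\subsection{Dynamics of Born Machines: Training}

\begin{lemma}\label{lem:curv}
Let $\eps\le t\le T$. Then $\|\dot{\bar\theta}+\nabla\Ls(\bar\theta)\|\lesssim\eps$. If $\|\theta-\bar\theta(t)\|\le\eps^{3/4}$, then
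\[
\partial^2\Ls(\theta)\ge-2(1-q)\Lambda-O^*(\eps^{3/4}),\qquad
\Lambda=\begin{cases}Cn/\psi,&\lambda^n\le2,\\ C\big(w+\frac1{\lambda-1}\big),&\lambda^n>2.\end{cases}
\]
Finally, $\int_\eps^T2(1-q)\Lambda\,dt\le C(w+\log n)$.
\end{lemma}

\begin{remark}
Errors are amplified by the exponential of the last integral. A curvature bound of order $n$ would therefore require an exponential bond dimension. The improvement comes from the logarithm in the likelihood. Its Hessian is a connected correlation between two sites, and this correlation decays once their distance exceeds $w$.
\end{remark}

\section{Memorization and Recombination in Born Machines}\label{sec:app}

\subsection{Separated Data}

\begin{theorem}\label{thm:mem}
Let $S$ be any set of $m$ strings of $N$ bits, no two of which agree on more than $w$ consecutive positions. Let $(2^wNm)^{C_0}\le D\le2^{N/3}$ and $t_+=\frac14+C(\log D)/n$. With probability at least $1-D^{-1/4}$, the following hold for all $t\le T=D^{1/48}$.
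\begin{itemize}
\item[(a)] $p_t$ is within $D^{-1/8}$ in total variation of $(1-q(t))p_0+q(t)\hat p$. Here $q(t)\le D^{-1/4}$ for $t\le\frac14$, and $1-q(t)\le C/(n(t-t_+))$ for $t>t_+$.
\item[(b)] The training error satisfies
\begin{align*}
\KL(\hat p\,\|\,p_t)&=n\log\frac2{1+4t}+O(\log D)&&(t\le\tfrac14),\\
\KL(\hat p\,\|\,p_t)&\le\frac C{n(t-t_+)}+D^{-1/8}&&(t>t_+).
\end{align*}
In particular $\KL(\hat p\,\|\,p_T)\le D^{-1/48}$.
\item[(c)] $\|A_k^\sigma(t)-O_k^\sigma\|_F\le C\sqrt{m/D}\,\|O_k^\sigma\|_F$ for all $k,\sigma$. Nevertheless $\Theta_t(x,x)\ge2^n\,\Theta_0(x,x)/C$ for $x\in S$ and $t\ge\frac14$.
\end{itemize}
\end{theorem}

\begin{remark}
With $\eta=D^{-4}$, gradient descent reaches time $T$ in at most $D^5$ steps, each of polynomial cost. Along the flow the objective decreases, so the bound at time $T$ persists for as long as the flow exists. Part (c) shows that a vanishing relative change of the tensors does not imply a constant NTK on a long chain.
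\end{remark}

\begin{corollary}\label{cor:gen}
Fix $\gamma<1$, and let $p^*$ satisfy $p^*(x_k\mid x_1,\dots,x_{k-1})\le\gamma$ for all $k$ and $x$. Let $S$ consist of $m$ independent samples from $p^*$. There is a constant $C_\gamma$ such that, if $(Nm)^{C_\gamma}\le D\le2^{N/3}$, the conclusions of Theorem~\ref{thm:mem} hold with probability at least $1-1/N-D^{-1/4}$. If moreover $p^*$ gives mass $1-o(1)$ to a set of $o(2^N)$ strings as $N\to\infty$, then
\[
\inf_{t\le T}\TV(p_t,p^*)\longrightarrow1\quad\text{in probability.}
\]
\end{corollary}

\begin{example}
Independent bits with a fixed mean in $(0,1)\setminus\{\frac12\}$ satisfy both hypotheses, and this source is a BM of bond dimension $1$. Ising chains at a fixed nonzero coupling satisfy them too. In both cases the wide BM fits its samples, and early stopping never gives an approximation of the source.
\end{example}

\subsection{Data with a Shared Block}

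\begin{theorem}\label{thm:trap}
Fix $K\ge3$, let $S$ be as in (II), and assume \eqref{eq:D}. Let $\bar p$ be uniform on all $K^2$ strings $(a_i,y,b_j)$, and $t_+=\frac1{8K}+C(\log D)/n$. With probability at least $\frac12-o(1)$ as $N\to\infty$,
\[
\TV(p_t,\bar p)\le\frac C{n(t-t_+)}+D^{-1/8}\qquad(t_+<t\le D^{1/48}),
\]
and $\KL(\hat p\,\|\,p_t)\ge\log(K/2)-o(1)$ for all $t\le D^{1/48}$.
\end{theorem}

\begin{remark}
The distribution $\hat p$ is represented exactly by \eqref{eq:model} with matrices of rank $K$. Under $\hat p$ the head and the tail have mutual information $\log(K/2)$, and under $\bar p$ they are independent. A likelihood gap given by this mutual information is the signature of the causality trap in \cite{TKY}, although their experiments use other data and small bond dimensions. For $D=\lfloor2^{N/3}\rfloor$ the plateau lasts for an exponential time. Since distinct strings agree on fewer than $N$ positions, the hypothesis of Theorem~\ref{thm:mem} cannot be weakened to $D\ge2^{w/4}(Nm)^{C}$ for any $C$.
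\end{remark}

\begin{example}
Take the six strings $\alpha\,0\cdots0\,\beta$ with $\alpha\ne\beta$ in $\{00,01,10\}$. On the event of Theorem~\ref{thm:trap}, the BM comes to place a third of its mass on the three unseen strings with $\alpha=\beta$.
\end{example}

The results of this section are proved in Appendix~\ref{app:C}.

\section{Conclusion}

We have solved the likelihood dynamics of Born Machines of polynomial size for two kinds of data. Separated samples are memorized at time $1/4$, through an exponential growth of the NTK. For the data with a shared block, the samples merge into one channel and are recombined, which a constant diagonal kernel cannot describe.

The exponents are not optimized, and the bond dimensions required are far above those used in practice. The proofs use the orthogonal initialization, the open chain with enlarged end tensors, and equal sample weights. They do not cover the Gaussian periodic chain of \cite{GD}. We also do not know whether the plateau of Theorem~\ref{thm:trap} lasts for an exponential time when $D$ is polynomial.

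\appendix
\section{Random MPS and the Reduced Chain}\label{app:A}

We use concentration on the sphere \cite[Theorem 5.1.4]{Ver}: if $z$ is uniform on the unit sphere of $\mathbb R^d$ and $G$ is $1$-Lipschitz, then $\mathbb P(|G(z)-\mathbb EG|>\tau)\le2e^{-d\tau^2/C}$. In particular $\operatorname{Var}G\le C/d$.

\begin{proof}[Proof of Proposition~\ref{prop:init}]
Multiplying all $u_a$ and both $O_1^\sigma$ on the left by one orthogonal matrix preserves the law of the $O_k^\sigma$ and all quantities in the statement. The same holds at the right end. So in this proof we may take $(u_a)$ and $(v_b)$ to be uniformly random orthonormal families, independent of each other and of the $O_k^\sigma$.

(a) Each listed vector is the image of one boundary vector $u_a$ or $v_b$ under a product of matrices $O_k^\sigma$ and their transposes. Suppose two listed vectors come from different boundary vectors. Conditionally on the matrices and on one boundary vector, the other is uniform on the unit sphere of a subspace of dimension at least $D-1$.

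Suppose instead that they come from the same boundary vector, which then belongs to a group $c$. Either they belong to two different runs of $c$, or one is $u_a$ or $P_nv_b$ and the other belongs to a run that does not reach that end. In each case there is a site $j$ between them with $y_j\ne y_j^c$. Cancel the common left factor $P_k(y)$ of the two vectors. In what remains of the inner product, $O_j^{y_j}$ occurs exactly once, because the channel of $c$ involves only the matrices along $y^c$. Conditionally on everything else, the inner product is distributed as a coordinate of a uniform unit vector.

In both cases the bound fails with probability at most $2e^{-D\delta^2/C}$. There are at most $2^{CN}$ pairs over all words, so a large constant in $\delta$ makes the total at most $2^{-N}$.

(b) The quantity $(\sum_b\Psi_0(a,y,b)^2)^{1/2}$ is a $1$-Lipschitz function of $u_a$ with mean square $Q/D$. Except with probability $2^{-N}$, it is within $\delta$ of $\sqrt{Q/D}\ge\eps/2$ for all $a$ and $y$. Square and sum over $a$.

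(c) A coordinate of a uniform unit vector has density at most $\sqrt D$. So (c) fails with probability at most $2m/\sqrt D$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
First let $H=(1)$. Call the solution $B_k\in\mathbb R^{2\times2}$, put $B=B_{[1,n]}$ and $\chi=e_1^TBe_2$, and let a prime denote $d/ds$. From \eqref{eq:W}, $B_k^TB_k'=B_{k+1}'B_{k+1}^T$, so $B_k^TB_k=B_{k+1}B_{k+1}^T$ at all times. Hence $B_k=R_{k-1}\operatorname{diag}(\lambda_1,\lambda_2)R_k^T$ with orthogonal $R_k$, and
\[
B'=\sum_k(BB^T)^{(k-1)/n}e_1e_2^T(B^TB)^{(n-k)/n}.
\]
Let $\Pi$ swap $e_1$ and $e_2$. The map $B_k\mapsto\Pi B_{n+1-k}^T\Pi$ preserves the equation and the initial value. So $Y=B\Pi$ is symmetric, and
\[
Y'=\sum_k|Y|^{2(k-1)/n}e_1e_1^T|Y|^{2(n-k)/n},\qquad Y(0)=\Pi .
\]
Write the eigenvalues of $Y$ as $\lambda_1^n$ and $-\lambda_2^n$, and the first eigenvector as $(\cos\phi,\sin\phi)$, with $\phi(0)=\pi/4$. First-order perturbation theory gives
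\[
\lambda_1'=\lambda_1^{n-1}\cos^2\phi,\qquad\lambda_2'=-\lambda_2^{n-1}\sin^2\phi,\qquad
\phi'=-\sin\phi\cos\phi\,\frac{\sum_k\lambda_2^{2k-2}\lambda_1^{2n-2k}}{\lambda_1^n+\lambda_2^n}.
\]
Thus $\lambda_1\ge1\ge\lambda_2>0$, the eigenvalues stay simple, and $\phi$ decreases within $(0,\pi/4]$.

The function $\lambda_1^{2-n}$ has derivative $-(n-2)\cos^2\phi$. It is therefore concave and reaches $0$ by time $2/(n-2)$, and the solution exists until it does. Concavity gives
\begin{equation}\label{eq:conc}
\lambda_1(\tau s)^{2-n}\ge1-\tau\qquad(0\le\tau<1)
\end{equation}
for every $s$ in the interval of existence. Since $(\lambda_2^{2-n})'\le(n-2)/2$, we have $\lambda_2^{2-n}\le2$, so $\lambda_2^2=1-O(1/n)$. Finally $\chi=\lambda_1^n\cos^2\phi-\lambda_2^n\sin^2\phi=\frac12(\lambda_1^2+\lambda_2^2)'$, whence
\begin{equation}\label{eq:chi}
\tfrac12(\lambda_1^n-1)\le\chi\le\lambda_1^n,\qquad\int_0^s\chi=\tfrac12(\lambda_1^2-1)+O(1/n).
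\end{equation}

In general, take a singular value decomposition $H=\sum_i\kappa_iz_i\tilde z_i^T$. The top value $\kappa_1=\kappa$ has constant singular vectors. In (II) the others are at most $\kappa\cos(\pi/K)$. The solution of \eqref{eq:W} is the direct sum of the $B_k(\kappa_is)$ over the planes spanned by $(z_i,0)$ and $(0,\tilde z_i)$. So $\lambda(s)=\lambda_1(\kappa s)$. By \eqref{eq:conc}, the $n$th powers of all other singular values are at most $C$. This proves (a), and it shows that all entries of $X=\sum_i\chi(\kappa_is)z_i\tilde z_i^T$ equal $\chi(\kappa s)/K+O(1)$.

In (II), the maps $(i,j)\mapsto(i+1,j+1)$ and $(i,j)\mapsto(-i,1-j)$ preserve $H$ and act transitively on its support. By uniqueness of solutions they preserve $X$. Hence, in both settings, $X$ is constant on the support of $H$, with value
\[
\psi=\frac1{\kappa K}\sum_i\kappa_i\chi(\kappa_is)\ge\frac{\chi(\kappa s)}K .
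\]
It increases because \eqref{eq:W} is gradient ascent on $\kappa K\psi$, and $\psi\le\|W_{[1,n]}\|=\lambda^n$. The rest of (b) and (c) follows from \eqref{eq:chi}, the equation for $\lambda_1$, and $s_\infty\le C/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clock}]
By \eqref{eq:clock} and Proposition~\ref{prop:chain}(c),
\[
t=t_c(\lambda^2-1)+O(1/n)+E,\qquad E=\frac{\bar m}{2Z_*}\int_0^s\psi^3\in[0,t].
\]
While $\lambda\le2$, the derivative $d(\lambda^n)/ds$ is comparable to $n\lambda^{2n}$. Changing variables to $\lambda^n$ and using Proposition~\ref{prop:chain}(b), we get $E\le C\bar m\lambda^{2n}/(nZ_*)$. If $\lambda^n\ge4$, we also get $E\ge\bar m\lambda^{2n}/(CnZ_*)$. For $t\le T$, this lower bound and \eqref{eq:Zstar} give $\lambda^{2n}\le2^nD^{1/2}<4^n$. So $\lambda$ does not reach $2$ by time $T$, and $\lambda^2\le2+C(\log D)/n$.

If $t\le t_c$ or $\lambda^2\le2$, then $\lambda^{2n}\le C2^n$, so $q\le C\bar mD^{-1/3}$ and $E\le1/n$. This gives (a), and shows that $\lambda^2>2$ for $t>t_+$. For such $t$ we have $E\ge t-t_+$ and $q/(1-q)=\bar m\psi^2/Z_*\ge nE/C$, which is (b).

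For (c), note that $\psi\ge ns/C$, so $s\le C\sqrt t$. For $t\le\eps$ this gives $\lambda^n\le C$. Taylor expansion of \eqref{eq:W} then yields $\psi=ns+O^*(s^2)$, $t=ns^2/4+O^*(s^3)$ and $\bar\theta=\theta_0+s\sum_{x\in S}\bj_x+O^*(s^2)$. Hence $s=2\sqrt{t/n}+O^*(t)$, and $\psi\ge\sqrt\eps$ at $t=\eps$. The last claim follows from the monotonicity of $\psi$ and from $\lambda^n\le1+2K\psi$.
\end{proof}

\section{Stability of the Reference Dynamics}\label{app:B}

We begin by making the channels exactly orthogonal along one word. Fix $t\le T$ and $y$. By \eqref{eq:ref},
\[
P_{k-1}\bar A_k^{y_k}P_k^T=\Id+\sum_{I\ni k}V_I(W_k-\Id)V_I^T .
\]
Let $V$ collect the columns of all $V_I$. There are at most $2Kgn$ of them. By Proposition~\ref{prop:init}(a), the matrix $\tilde V=V(V^TV)^{-1/2}$, which has orthonormal columns, equals $V+O^*(\delta)$. Define $\tilde A_k=\tilde A_k(y)$ by the formula above with the blocks $\tilde V_I$ in place of $V_I$. Then $\|\tilde A_k-\bar A_k^{y_k}\|_F\lesssim\delta$. For an interval $J=[j,k]$,
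\begin{equation}\label{eq:block}
P_{j-1}\tilde A_JP_k^T=\Id+\sum_I\tilde V_I(W_{I\cap J}-\Id)\tilde V_I^T
\end{equation}
is block diagonal. Hence $\|\tilde A_J\|\le\lambda^{\rho_J(y)}$, where $\rho_J(y)$ is the length of the longest subinterval of $J$ on which $y$ agrees with some $y^c$. This number depends only on the bits of $y$ in $J$.

Put $M=1+gn^2$ and $r_0=1/(2nM)$. Let $\theta$ be a real or complex parameter with $r=\|\theta-\bar\theta\|\le r_0$. Then
\begin{equation}\label{eq:close}
\|A_k^{y_k}-\tilde A_k\|_F\le r':=r+O^*(\delta)\le1/(nM).
\end{equation}

Now take $x=(a_{ci},y^c,b_{cj})\in\bar S$ and $y=y^c$. Let $I=[1,n]$ be the run of group $c$, and put $\tilde F_{c,k}=P_k^T\tilde V_I=F_{c,k}+O^*(\delta)$. With $e=e_i$, $e'=e_{K+j}$ and $\xi_k=\xi_k^{y_k^c}$, define
\[
\bl_k=\tilde F_{c,k}W_{[1,k]}^Te,\qquad\br_k=\tilde F_{c,k}W_{[k+1,n]}e',\qquad
\varphi_x(z)=\bl_0^T(\tilde A_1+z\xi_1)\cdots(\tilde A_n+z\xi_n)\br_n .
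\]
By \eqref{eq:block}, $\varphi_x(0)=e^TW_{[1,n]}e'$ is the entry of $X$ that belongs to $x$, and
\begin{equation}\label{eq:phi}
\varphi_x'(0)=\sum_k\bl_{k-1}^T\xi_k\br_k,\qquad
\varphi_x''(0)=2\sum_{j<k}\bl_{j-1}^T\xi_j\tilde A_{[j+1,k-1]}\xi_k\br_k .
\end{equation}
The vectors $\bl_0$ and $\br_n$ are within $O^*(\delta)$ of the boundary vectors of $x$, and $\|A_k^{y_k}\|\le\lambda+1/n$. Replacing one factor at a time gives
\begin{equation}\label{eq:single}
|\partial^l\Psi_\theta(x)-\varphi_x^{(l)}(0)|\lesssim(r+\delta)\lambda^n,\qquad|\partial^l\Psi_\theta(x)|\lesssim\lambda^n\qquad(x\in\bar S,\ l=0,1,2).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
For $p\in\{1,2\}$ let $\mu_p=\max(\lambda,2^{1/p})$. Thus $\mu_1=2$ and $\mu_2=\mu$. For $d\ge1$, at most $gn2^{|J|-d}$ words on $J$ have $\rho_J=d$. Therefore
\begin{equation}\label{eq:count}
\Big(\sum_{y\in\{0,1\}^J}\lambda^{p\rho_J(y)}\Big)^{1/p}\le M\mu_p^{|J|}.
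\end{equation}
For a function $\Phi$ on strings, let $\Phi[y]$ be the $Q\times Q$ matrix $\Phi(\cdot,y,\cdot)$, and let $\|\Phi\|_{(p)}$ be the $\ell^p$ norm of $y\mapsto\|\Phi[y]\|_F$. Put $\tilde\Psi(a,y,b)=u_a^T\tilde A_{[1,n]}(y)v_b$. Expanding the product around the $\tilde A_k$ and using \eqref{eq:close},
\[
\|\Psi_\theta[y]-\tilde\Psi[y]\|_F\le\sum_{\emptyset\ne\Gamma\subseteq[1,n]}(r')^{|\Gamma|}\prod_J\lambda^{\rho_J(y)},
\]
where $J$ ranges over the at most $|\Gamma|+1$ maximal intervals of $[1,n]\setminus\Gamma$. The factors depend on disjoint sets of bits, and each site of $\Gamma$ contributes $2^{1/p}\le\mu_p$ to the $\ell^p$ norm. By \eqref{eq:count},
\begin{equation}\label{eq:expand}
\|\Psi_\theta-\tilde\Psi\|_{(p)}\le M\big((1+Mr')^n-1\big)\mu_p^n\lesssim(r+\delta)\mu_p^n .
\end{equation}
This holds on the complex ball of radius $r_0$, and $\tilde\Psi$ does not depend on $\theta$. Cauchy's estimate gives $\|\partial^l\Psi_\theta\|_{(p)}\lesssim\mu_p^n$ for $r\le r_0/2$. The case $p=2$ is the first half of \eqref{eq:a2}. The case $p=1$ and Proposition~\ref{prop:init}(b) give the second half:
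\[
|\langle\Psi_0,\partial^l\Psi_\theta\rangle|\lesssim\frac Q{\sqrt D}\,2^n=\frac{\sqrt D}Q\,Z_*\le2\eps Z_* .
\]

Let $U$ and $U'$ have the columns $u_a$ and $v_b$. By \eqref{eq:block},
\[
\tilde\Psi[y]-\Psi_0[y]=\sum_I(U^T\tilde V_I)(W_I-\Id)(\tilde V_I^TP_nU').
\]
Both outer factors have norm at most $1$. If $I\ne[1,n]$, then by Proposition~\ref{prop:init}(a) one of them has Frobenius norm $O^*(\sqrt Q\,\delta)=O^*(\eps)$, so the term is $O^*(\eps\lambda^{|I|})$. If $I=[1,n]$, then $y=y^c$. Up to $O^*(\eps\lambda^n)$, the term is then the matrix $X$ placed on the heads and tails of group $c$. The entries of $X$ are $\psi+O(1)$, and $1\le\eps\mu^n$. Summing over $y$ with \eqref{eq:count} gives $\|\tilde\Psi-\Psi_0-\psi\one_{\bar S}\|\lesssim\eps\mu^n$. With \eqref{eq:expand} this proves \eqref{eq:a1}.

Next, $\mu^{2n}\lesssim\bar Z$ because $2^n\le Z_*$ and $\lambda^n\le1+2K\psi$. We have $\|\Psi_0\|^2=(1+O^*(\eps))Z_*$, and the cross term is $\psi\sum_{\bar S}|\Psi_0|\le\bar m\psi\delta\lesssim\eps\bar Z$. So \eqref{eq:a3} follows from \eqref{eq:a1} and the Cauchy--Schwarz inequality. It implies the estimate for $Z$, and then \eqref{eq:a2} bounds the derivatives of $\log Z$.
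\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:start}]
Let $d=\|\theta-\theta_0\|$ and $\Psi_{\min}=\min_S\Psi_\theta$. We argue while $d\le\eps^{1/3}$ and $\Psi_{\min}>0$. Lemma~\ref{lem:amp} at time $0$ gives $\nabla\log Z=O^*(1)$. Also $\nabla\Psi(x)=\bj_x+O^*(d)$ and $\Psi_{\min}\lesssim d+\delta$. With \eqref{eq:gram} we obtain
\begin{equation}\label{eq:early}
\dot\theta=\sum_{x\in S}\frac{2\bj_x}{\Psi(x)}+O^*\Big(\frac{d+\delta}{\Psi_{\min}}\Big),\qquad
\dot\Psi(x)=\frac{2n}{\Psi(x)}+O^*\Big(\frac{d+\delta}{\Psi_{\min}}\Big).
\end{equation}
Applied to a minimizing $x$, the second equation gives $\frac d{dt}\Psi_{\min}^2\ge1$ almost everywhere. Hence $\Psi_{\min}^2\ge D^{-2}+t$, $\|\dot\theta\|\lesssim t^{-1/2}$ and $d\lesssim\sqrt t$. So both conditions persist for $t\le\eps$, and the error terms in \eqref{eq:early} have integral $O^*(\eps)$.

The function $\sqrt{4nt}$ solves $\dot z=2n/z$. The right side decreases in $z$, so differences between solutions grow only through the error term. Thus $\Psi(x)=\sqrt{4nt}+O^*(\eps)$. The first equation gives $\theta-\theta_0=\sum_x\alpha_x\bj_x+O^*(\eps)$, with $\alpha_x=\int_0^t2/\Psi(x)\le4\sqrt t$. Taylor expansion and \eqref{eq:gram} then give $\Psi(x)=n\alpha_x+O^*(\eps)$. So $\alpha_x=2\sqrt{t/n}+O^*(\eps)$ for every $x\in S$, and Proposition~\ref{prop:clock}(c) completes the proof.
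\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
Let $r=\|\theta-\bar\theta\|\le\eps^{3/4}$. By \eqref{eq:single} and Proposition~\ref{prop:clock}(c), $\Psi(x)=(1+O^*(\eps^{1/4}))\psi$ on $S$. Put $f_x=\log\Psi_\theta(x)$ and $f=\sum_{x\in S}f_x$, so that $\Ls=-2f+m\log Z$.

\emph{Step 1: the partition function.} We claim that
\begin{equation}\label{eq:logZ}
m\,\partial\log Z=2q\,\partial f+O^*(r+\eps),\qquad m\,\partial^2\log Z\ge2q\,\partial^2f-O^*(r+\eps).
\end{equation}
Suppose $\lambda^2\le2$. Then $\psi^2\le\mu^{2n}=2^n\le4\eps^2Z_*$ and $\|\Psi_\theta-\Psi_0\|\lesssim\mu^n$. By \eqref{eq:a2}, $\partial Z$ and $\partial^2Z$ are $O^*(\eps Z_*)$. Also $q\lesssim\eps^2$ and $|\partial^lf|\lesssim(\lambda^n/\psi)^l\lesssim1/\eps$ for $l=1,2$. So all terms in \eqref{eq:logZ} are $O^*(\eps)$.

Suppose $\lambda^2>2$. Then $\mu=\lambda$, and $\psi$ is comparable to $\lambda^n\ge\eps^{-3}$. For all $x\in\bar S$, \eqref{eq:single} and Lemma~\ref{lem:amp} give
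\begin{equation}\label{eq:late}
\Psi(x)=(1+O^*(r+\eps))\psi,\qquad p_\theta(x)=(1+O^*(r+\eps))\frac q{\bar m},\qquad|\partial^lf_x|\lesssim1\quad(l=1,2).
\end{equation}
Let $\Psi^{\rm out}$ be $\Psi_\theta$ set to zero on $\bar S$, and $Z^{\rm out}=\|\Psi^{\rm out}\|^2$. By \eqref{eq:a1}, $\|\Psi^{\rm out}-\Psi_0\|\lesssim(r+\eps)\mu^n$. By \eqref{eq:a2}, $|\langle\Psi^{\rm out},\partial^l\Psi_\theta\rangle|\lesssim(r+\eps)Z$. Hence $|\partial Z^{\rm out}|\lesssim(r+\eps)Z$. Dropping the term $2\|\partial\Psi^{\rm out}\|^2\ge0$, we also get $\partial^2Z^{\rm out}\ge-O^*(r+\eps)Z$. With sums over $\bar S$,
\begin{align*}
\partial\log Z&=2\sum p_\theta(x)\,\partial f_x+\partial Z^{\rm out}/Z,\\
\partial^2\log Z&=2\sum p_\theta(x)\,\partial^2f_x+4\sum p_\theta(x)(\partial f_x)^2-(\partial\log Z)^2+\partial^2Z^{\rm out}/Z\\
&\ge2\sum p_\theta(x)\,\partial^2f_x-O^*(r+\eps),
\end{align*}
where the last line uses Cauchy--Schwarz and $\sum p_\theta(x)\le1$. By \eqref{eq:late}, this is \eqref{eq:logZ} with $\bar f=(m/\bar m)\sum_{\bar S}f_x$ in place of $f$. In setting (I), $\bar f=f$.

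In setting (II), write $\Psi_{ij}=\Psi_\theta(a_i,y,b_j)$. The matrix with entries $2/K-H_{ij}$ has zero row and column sums, so
\[
\bar f-f=\sum_{i,j}\Big(\frac2K-H_{ij}\Big)\log\frac{\Psi_{ij}\Psi_{11}}{\Psi_{i1}\Psi_{1j}} .
\]
By \eqref{eq:single} there is a radius $r_1\le r_0$ with $1/r_1\lesssim1$ such that $|\Psi_{ij}/\psi-1|\le1/10$ on the complex ball of radius $r_1$ around $\bar\theta$. The word $y$ has only one run. So by \eqref{eq:close} and Proposition~\ref{prop:chain}(a), the two largest singular values of $A_k^{y_k}$ are at most $\lambda+1/n$ and $1+C/n$ on this ball. Taking second exterior powers, every $2\times2$ minor of $(\Psi_{ij})$ is $O(\lambda^n)$. Thus each ratio above is $1+O(\lambda^{-n})$, and $\bar f-f=O(\eps^3)$ on the ball. By Cauchy's estimate, its first two derivatives at $\theta$ are $O^*(\eps^3)$. This proves \eqref{eq:logZ}.

\emph{Step 2: the residual.} Take $r=0$. Comparing \eqref{eq:phi} with \eqref{eq:W} and \eqref{eq:ref} gives
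\[
\sum_{x\in S}\varphi_x'(0)=\langle\xi,d\bar\theta/ds\rangle+O^*(\delta\lambda^n).
\]
So by \eqref{eq:single}, $\nabla f=\psi^{-1}d\bar\theta/ds+O^*(\delta\lambda^{2n}/\psi^2)$, and the error is $O^*(\eps^2)$. Since $\dot s=2(1-q)/\psi$, \eqref{eq:logZ} gives $\nabla\Ls(\bar\theta)=-\dot{\bar\theta}+O^*(\eps)$.

\emph{Step 3: the curvature.} By \eqref{eq:logZ} it suffices to show $\partial^2f\le\Lambda+O^*(r+\delta)$. Put
\[
\alpha_{ck}=\|\tilde F_{c,k-1}^T\xi_k^{y_k^c}\|_F,\qquad\beta_{ck}=\|\xi_k^{y_k^c}\tilde F_{c,k}\|_F .
\]
By the near orthogonality in Remark~\ref{rem:ntk}, $\sum_{c,k}\alpha_{ck}^2\le2$ and $\sum_{c,k}\beta_{ck}^2\le2$. These bounds are why $\Lambda$ does not depend on $m$. For $x\in S$ in group $c$,
\begin{equation}\label{eq:ab}
\|\xi_j^T\bl_{j-1}\|\le\lambda^{j-1}\alpha_{cj},\qquad\|\xi_k\br_k\|\le\lambda^{n-k}\beta_{ck}.
\end{equation}
Each group contains at most $C$ samples. If $\lambda^n\le2$, then \eqref{eq:phi} gives
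\[
\sum_{x\in S}|\varphi_x''(0)|\le C\sum_c\sum_{j<k}\alpha_{cj}\beta_{ck}\le Cn ,
\]
and so $\partial^2f\le\sum_S\partial^2\Psi(x)/\Psi(x)\le Cn/\psi$.

Let $\lambda^n>2$, so that $\psi\ge\lambda^n/(4K)$. By \eqref{eq:single}, $\partial^2f_x=(\log\varphi_x)''(0)+O^*(r+\delta)$. Expand $\varphi_x'(0)^2$ and drop its nonnegative diagonal terms. This gives
\[
(\log\varphi_x)''(0)\le\frac2\psi\sum_{j<k}\bl_{j-1}^T\xi_j\,G_{jk}\,\xi_k\br_k,\qquad
G_{jk}=\tilde A_{[j+1,k-1]}-\frac{\br_j\bl_{k-1}^T}\psi .
\]
By \eqref{eq:block}, $P_jG_{jk}P_{k-1}^T$ is block diagonal. Every run of $y^c$ other than $[1,n]$ belongs to another group and has length at most $w$. With $d=k-j-1$, the blocks of these runs and the identity block have norm at most $\lambda^{\min(w,d)}$. The remaining block, multiplied by $\psi$, is
\[
(e^TW_{[1,n]}e')\,W_{[j+1,k-1]}-W_{[j+1,n]}e'e^TW_{[1,k-1]} .
\]
Insert Proposition~\ref{prop:chain}(a). Both products have the same leading term $\lambda^{n+d}(e^T\omega_0)(\omega_n^Te')\,\omega_j\omega_{k-1}^T$, which cancels, and all other terms are $O(\lambda^n)$. Therefore $\|G_{jk}\|\le C\lambda^{\min(w,d)}$. Using \eqref{eq:ab}, and Cauchy--Schwarz for each fixed $d$,
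\[
\sum_{x\in S}(\log\varphi_x)''(0)\le C\sum_{d\ge0}\lambda^{-\max(d-w,0)}\sum_{c,j}\alpha_{cj}\beta_{c,j+d+1}\le C\Big(w+\frac1{\lambda-1}\Big).
\]

\emph{Step 4: the integral.} We have $2(1-q)\,dt=\psi\,ds$. The range $\lambda^n\le2$ contributes at most $Cns_\infty\le C$. On the rest, $d\lambda/ds\ge\lambda^n/4\ge\psi/4$, so the contribution is at most
\[
C\int_{2^{1/n}}^2\Big(w+\frac1{\lambda-1}\Big)d\lambda\le C(w+\log n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
Consider an approximate flow on an initial segment of $[0,T]$, and let $r(t)=\|\theta(t)-\bar\theta(t)\|$. By Lemma~\ref{lem:start}, $r\lesssim\eps$ up to time $\eps$. After that, while $r\le\eps^{3/4}$, we apply Lemma~\ref{lem:curv} along the segment from $\bar\theta$ to $\theta$ and get, almost everywhere,
\[
\dot r\le\big(2(1-q)\Lambda+O^*(\eps^{3/4})\big)\,r+O^*(\eps).
\]
Since $T=\eps^{-1/8}$ and $e^{C(w+\log n)}\lesssim1$, Gronwall's inequality gives $r\lesssim\eps T=\eps^{7/8}$. This is less than $\eps^{3/4}/2$, so the bound holds throughout.

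By Lemma~\ref{lem:start}, \eqref{eq:single} and Proposition~\ref{prop:clock}(c), every point of the path satisfies
\begin{equation}\label{eq:range}
\lambda^n/(CD)\le\Psi(x)\le2\lambda^n\qquad(x\in S).
\end{equation}
Within distance $D^{-2}$ of such a point, \eqref{eq:single} and Lemma~\ref{lem:amp} therefore give $\|\nabla\Ls\|\lesssim D$ and $\|\nabla^2\Ls\|\lesssim D^2$. So the gradient flow stays in a compact set on which $\Ls$ is smooth, and it exists up to $T$.

For gradient descent, suppose the path is an approximate flow up to some iterate. The next step has length $O^*(D^{-3})$, and along it $\|\dot\theta+\nabla\Ls\|\lesssim D^{-1}$, which is below $\eps$. By induction, the path is an approximate flow on $[0,T]$.

Finally, $Z_*/\bar Z=1-q$ and $\psi^2/\bar Z=q/\bar m$. So \eqref{eq:a3} and the estimate for $Z$ bound the left side of \eqref{eq:mix} by $O^*(\eps^{7/8})\le D^{-1/8}$.
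\end{proof}

\section{Convergence of Born Machines}\label{app:C}

\begin{proof}[Proof of Theorem~\ref{thm:mem}]
By Proposition~\ref{prop:init}, the initialization is good with probability at least $1-D^{-1/4}$. Here $t_c=1/4$ and $\bar p=\hat p$, so (a) follows from Theorem~\ref{thm:track} and Proposition~\ref{prop:clock}.

For $t\le1/4$ we have $\log Z=n\log2+O(\log D)$. By \eqref{eq:range}, $\log\Psi(x)^2=n\log\lambda^2+O(\log D)$ on $S$. Since $\lambda^2=1+4t+O(1/n)$ and $m\le D$, the first formula in (b) follows. For $t>t_+$, \eqref{eq:late} gives
\[
\KL(\hat p\,\|\,p_t)=-\log q+O^*(\eps^{7/8})\le\frac{1-q}q+D^{-1/8},
\]
and Proposition~\ref{prop:clock}(b) applies.

For (c), \eqref{eq:ref} and Remark~\ref{rem:ntk} give $\|\bar A_k^\sigma-O_k^\sigma\|_F\le C\sqrt m$, while $\|O_k^\sigma\|_F=\sqrt D$ and $\|\theta-\bar\theta\|\le1$. The gradient of $\Psi(x)$ with respect to $A_k^{y_k}$ is the outer product of the vectors to the left and to the right of that matrix. Its norm is thus at least $|\Psi(x)|/\|A_k^{y_k}\|\ge|\Psi(x)|/3$. For $t\ge1/4$ we have $\lambda^2\ge2-C/n$, so $\Psi(x)^2\ge2^n/C$. Hence $\Theta_t(x,x)\ge n2^n/C$, whereas $\Theta_0(x,x)=n$.
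\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gen}]
Let $l=\lceil2\log(Nm)/\log(1/\gamma)\rceil$. For large $C_\gamma$, the assumed range of $D$ implies $l\le N$ and $(2^lNm)^{C_0}\le D$. Two samples agree on a given window of length $l$ with probability at most $\gamma^l$. So, except with probability $m^2N\gamma^l\le1/N$, the samples are distinct and Theorem~\ref{thm:mem} applies with $w=l$.

Let $\mathcal E$ be a set of $o(2^N)$ strings with $p^*(\mathcal E)\to1$. Since $p^*(S)\le m\gamma^N\le1/N$, we have $p^*(\mathcal E\setminus S)\to1$. On the other hand, $p_t(\mathcal E\setminus S)\le p_0(\mathcal E)+D^{-1/8}$ for all $t\le T$. The law of $p_0$ is invariant under flipping any bit of $y$ and under permuting heads or tails. So $\mathbb E\,p_0(\mathcal E)=|\mathcal E|/2^N\to0$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
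The samples are the edges of a cycle of length $2K$ on the heads and tails. Their initial amplitudes can all be made positive by sign changes at the vertices exactly when $\prod_{x\in S}\Psi_0(x)>0$. These amplitudes are distinct entries of a $K\times K$ block of the Haar matrix $P_n(y)$. We may generate $K$ columns of a Haar matrix by applying Gram--Schmidt to $K$ standard Gaussian vectors, whose Gram matrix divided by $D$ tends to the identity. So the block, multiplied by $\sqrt D$, converges in law to a matrix of independent standard Gaussians. The product is therefore positive with probability $\frac12+o(1)$, and the initialization is good with probability at least $\frac12-o(1)$.

On this event, the first claim follows from \eqref{eq:mix} and Proposition~\ref{prop:clock}(b), with $t_c=1/(8K)$. Moreover $\bar p(S)=2/K$ and $p_0(S)\le2m/Z_*=o(1)$, so $p_t(S)\le2/K+o(1)$ for all $t\le T$. By Jensen's inequality,
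\[
\KL(\hat p\,\|\,p_t)\ge-\log p_t(S)\ge\log(K/2)-o(1).\qedhere
\]
\end{proof}

\end{document}
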